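\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pol}{\mathscr{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\im}{im}

\begin{document}

\title[Two Trajectories Need Many Digits]{Two Trajectories Need Many Digits: Limits of Data-Driven Simulation Functions for Underactuated Polynomial Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alternating simulation functions (ASFs) certify that a controller designed on a finite symbolic model can be refined to a continuous-space plant. Samari, Zaker and Lavaei obtain such a certificate for an unknown polynomial plant from \emph{two exact trajectories}. We ask how many trajectories \emph{any} method needs when the data are known only up to a worst-case error $\eta$. The plant has $n$ states and $m$ inputs, only a bound $d\ge2$ on its degree is known, and experiments may be arbitrarily long but stay in the unit ball. We let $n$ grow and keep fixed $m$, $d$, a bound on the size of the certificate, and the rate $\theta$ and conditioning of a quadratic metric in which feedback makes the plant contract. For constant $\eta$, every such plant needs $e^{\Omega(n)}$ trajectories. Now write $\eta=\theta^b$, and suppose that feedback can cancel the nonlinearity, as the two-trajectory method requires. The most favorable plant then needs $(1+o(1))\,n^d/((d-1)!\,b)$ trajectories if $\log n\ll b\ll n$, needs $\Theta(n^{d-1})$ if $b/n$ has a limit in $(0,d/m)$, and needs only one if the limit exceeds $d/m$. To leading order, two trajectories therefore require the same $dn/m$ digits in base $1/\theta$ as one. Without the cancellation requirement, the threshold for the most favorable plant drops to $\Theta(\log n)$ digits.
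\end{abstract}

\maketitle

\section{Introduction}

Abstraction-based design replaces a continuous-space plant by a finite symbolic model, solves the control problem on that model, and carries the solution back through an interface. The last step is justified by an alternating simulation function (ASF)~\cite{Tab09}. For an unknown plant the ASF has to be certified from data. The number of trajectories is then a central cost, since each new trajectory means resetting the plant.

\medskip
\noindent\textbf{Data-Driven Techniques.}
Scenario-based methods use many independent samples, whereas trajectory-based methods, in the spirit of~\cite{DT20,DRT23}, use one or a few records of consecutive transitions; see the survey~\cite{Sur26}. Samari, Zaker and Lavaei~\cite{SZL24} brought the second approach to symbolic models. For polynomial plants they derive a quadratic ASF and its interface from two noise-free trajectories, avoiding the exponential sample count of the scenario approach. Their conditions remain true if the first trajectory is used in place of the second, so with exact data one trajectory suffices whenever two do. The question left is whether so few trajectories can suffice for data of finite accuracy.

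The closest limitations known to us concern linear systems. Pasqualetti, Zampieri and Bullo~\cite{PZB14} showed that well-conditioned stable networks with few inputs have exponentially small Gramian eigenvalues. Tsiamis and coauthors~\cite{TP21,TZ22} constructed underactuated plants whose identification or stabilization takes exponentially many samples. Peregudin and Dinh~\cite{PD26} proved, under spectral conditions, that the error tolerated in stabilization from one trajectory is governed by the least singular value of the controllability matrix. The value of several trajectories is studied in~\cite{TFS22} for stochastic linear regression and in~\cite{ACST23} for safe learning. These works do not give the trade-off between trajectories and accuracy for polynomial models.

\medskip
\noindent\textbf{Original Contributions.}
We consider two classes of plants of degree at most $d\ge 2$. The class $\cQ$ consists of those that feedback makes contract at rate $\theta$ in a quadratic metric of bounded conditioning. Its subclass $\cL$ consists of those in which this is achieved by cancelling the nonlinearity. Every plant certified by~\cite{SZL24} is of the second kind. Experiments stay in the unit ball, and every recorded state and input is accurate to $\eta=\theta^b$. We ask for an ASF of bounded size (Definition~\ref{def:asf}), which need not be quadratic. As $n\to\infty$ with all parameters other than $\eta$ fixed, the least number $k$ of trajectories is as follows (Theorem~\ref{thm:main}).
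\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Class & Accuracy & Trajectories\\
\hline
$\cL$ or $\cQ$ & $(\log n/n)^{d/2}\le\eta\le\eta_0$ & $\log k=\Theta(n\eta^{2/d})$\\
$\cL$ & $\log n\ll b\ll n$ & $k=(1+o(1))\,n^d/((d-1)!\,b)$\\
$\cL$ & $b/n\to\beta\in(0,d/m)$ & $k=\Theta(n^{d-1})$\\
$\cL$ & $b\ge dn/m+C\log n$ & $k=1$\\
$\cQ$ & $b\ge C\log n$ & $k=1$\\
\hline
\end{tabular}
\end{center}
The lower bounds hold for \emph{every} plant of the class and for trajectories of any length. They follow from the contraction that the ASF is meant to certify, which makes a trajectory forget its initial state. The upper bounds are attained by particular plants. We also show that averaging out Gaussian actuator noise along two trajectories with prescribed initial states takes exponentially many steps in $\cL$.

Several ingredients are borrowed. Our notion of sufficient data follows the informativity framework~\cite{vW20}, and the confinement of a trajectory near a Krylov subspace is the mechanism behind~\cite{PZB14}. Lemma~\ref{lem:blocks} adapts a block construction used to approximate Euclidean norms (cf.~\cite{Bri01}), and trade-offs of this type for polynomial norms appear in~\cite{Bar02}. The last row of the table uses a theorem on random permutations~\cite{FJRST98}. The new content is the set of bounds on the number of trajectories, uniform in their lengths and in the plant, together with the plants and experiments that match them.

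\section{Problem Formulation}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $|x|_P=(x^\top Px)^{1/2}$ for $P\succ0$, and $e_j$ for coordinate vectors. Throughout, $X$ is the closed unit ball of $\R^n$, $1\le m<n$, and $d\ge2$. The space $\Pol$ of real polynomials on $\R^n$ of degree at most $d$ that vanish at the origin has dimension $M=\binom{n+d}{d}-1$. We put $\|p\|_Z=\sup_{z\in Z}|p(z)|$. The \emph{norming constant} $\Lambda(Z)\in[1,\infty]$ of $Z\subseteq X$ is the least $\Lambda$ such that $\|p\|_X\le\Lambda\|p\|_Z$ for all $p\in\Pol$. Logarithms are natural. Constants called $C$, $C_1$ and those in asymptotic notation depend only on $d$, $m$ and the parameters $\theta,c,\Gamma$ introduced below.

\subsection{Discrete-Time Control Systems}
A \emph{plant} $\Sigma=(f,B)$ is a system
\[
x^+=f(x)+Bu,\qquad f\in\Pol^n,\quad B\in\R^{n\times m},\quad u\in\R^m .
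\]
This is the model of~\cite{SZL24}, with $f=A\mathcal M$, in the case where only a degree bound is available.

\begin{definition}[Plant Classes]\label{def:classes}
Fix $\theta\in(0,1)$ and $c\ge1$, and put $K=c/(1-\theta)$. A plant with $\|B\|=1$ belongs to $\cQ$ if there is a matrix $P$ with $I\preceq P\preceq c^2I$ such that
\begin{equation}\label{eq:Q}
\min_{v\in\R^m}|f(x)-f(x')+Bv|_P\le\theta\,|x-x'|_P\qquad\text{for all }x,x'\in X.
\end{equation}
It belongs to $\cL\subseteq\cQ$ if, for some $P$ with $I\preceq P\preceq c^2I$,
\begin{equation}\label{eq:L}
f(x)=Fx+Bg(x),\qquad g\in\Pol^m,\qquad F^\top PF\preceq\theta^2P .
\end{equation}
\end{definition}

The condition $\|B\|=1$ only fixes the unit of the input. Neither class requires open-loop stability.

\subsection{Symbolic Models and Alternating Simulation Functions}
A \emph{grid} consists of finite sets $\hat X\subset X$ and $\hat U\subset\R^m$, both containing the origin, and a map $\Pi:X\to\hat X$ with $\Pi(0)=0$ and $\|\Pi(x)-x\|\le\delta$. The \emph{symbolic model} of a plant has the transition $\hat f(\hat x,\hat u)=\Pi(f(\hat x)+B\hat u)$ whenever $f(\hat x)+B\hat u\in X$. A grid is fixed from now on.

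\begin{definition}[Certificate]\label{def:asf}
A \emph{certificate} consists of a function $S:\R^n\times\hat X\to[0,\infty]$ with $S(x,\hat x)\ge\|x-\hat x\|^2$, an interface $\iota:X\times\hat X\times\hat U\to\R^m$, and numbers $\gamma\in(0,1)$ and $\rho,\psi\ge0$. It is \emph{valid} for a plant if
\begin{equation}\label{eq:asf}
S\big(f(x)+B\iota(x,\hat x,\hat u),\hat f(\hat x,\hat u)\big)\le\gamma S(x,\hat x)+\rho\|\hat u\|+\psi
\end{equation}
for all $x\in X$ and all transitions of the symbolic model of that plant. Its \emph{size} is $\sup_{x\in X}(\gamma S(x,0)+\psi)^{1/2}$.
\end{definition}

This is an ASF in the sense of~\cite{SZL24}, scaled so that $\alpha=1$, together with its interface. The size is the one-step tracking error guaranteed when the symbolic model rests at the origin and the plant starts anywhere in $X$. The next lemma expresses our parameters through theirs.

\begin{lemma}[Scope of the Two-Trajectory Method]\label{lem:scope}
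Let $\|B\|=1$, and suppose that the hypotheses of \cite[Theorem~3.4]{SZL24} hold with $\Xi,\Theta,\gamma,\mu$. Let $\epsilon$ be the precision derived there. Then the plant belongs to $\cL$ with $\theta^2=\gamma/(1+\mu)$ and with $c^2$ the condition number of $\Xi$. Moreover, $K\le\epsilon/\delta$, and the resulting certificate has size at most $\max\{c,\epsilon\}$.
\end{lemma}

\begin{proof}
In the notation of~\cite{SZL24}, $\mathcal M(x)=\Upsilon(x)x$ and the data satisfy $\mathcal O^+=A\mathbb M+B\mathcal I$. The hypotheses include
\[
\mathbb M\mathcal Y_1(x)=\Upsilon(x)\Xi,\qquad \mathcal O^+\mathcal Y_1(x)=\Theta,\qquad (1+\mu)\Theta^\top\Xi^{-1}\Theta\preceq\gamma\Xi .
\]
Put $F=\Theta\Xi^{-1}$ and $P=\lambda_{\max}(\Xi)\Xi^{-1}$. The equalities give $Fx=f(x)+B\mathcal I\mathcal Y_1(x)\Xi^{-1}x$. Hence the polynomial $f(x)-Fx$ takes values in $\im B$, and the inequality completes~\eqref{eq:L}.

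After scaling, their ASF is $|x-\hat x|_P^2$, with $\psi=(1+1/\mu)c^2\delta^2$ and $\epsilon^2\ge\psi/(1-\gamma)$. Its squared size is thus at most $\gamma c^2+(1-\gamma)\epsilon^2$. Finally, Young's inequality gives $1\le(1+\mu)\theta^2+(1+1/\mu)(1-\theta)^2$, that is, $1-\gamma\le(1+1/\mu)(1-\theta)^2$. Therefore $\epsilon\ge K\delta$.
\end{proof}

\subsection{Data of Finite Accuracy}
An \emph{experiment} on a plant consists of $k$ trajectories
\[
x_i(t+1)=f(x_i(t))+Bu_i(t),\qquad x_i(t)\in X,\qquad 1\le i\le k,\quad 0\le t<T_i .
\]
The pairs $(x_i(t),u_i(t))$ with $t<T_i$ are its \emph{samples}. Initial states, inputs and finite lengths are otherwise arbitrary. A \emph{record} of the experiment is an array in which every state and input vector, including $x_i(T_i)$, has been moved by at most $\eta>0$. A plant is \emph{consistent} with an array if that array is a record of one of its experiments.

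\begin{definition}[Informative Experiment]
An experiment is \emph{$(\eta,\Gamma)$-informative} if, for each of its records, some certificate of size at most $\Gamma$ is valid for all plants consistent with that record.
\end{definition}

As in~\cite{SZL24}, each plant is compared with its own symbolic model, and the queries that fill in that model are neither charged nor used for the certificate. A query that is used for the certificate counts as a trajectory of length one.

\begin{problem}
For $\mathcal C\in\{\cL,\cQ\}$, find the least number $k_{\mathcal C}(n,\eta)$ of trajectories in an $(\eta,\Gamma)$-informative experiment, where the minimum is also taken over all plants of $\mathcal C$ with $n$ states.
\end{problem}

\section{Data-Driven Lower Bounds}\label{sec:lower}

We first show that a nonlinearity which is small at the sampled states cannot be told apart from an error in the recorded inputs. For a plant with $\|B\|=1$, fix a unit vector $\bar u$ with $\|B\bar u\|=1$. For $p\in\Pol$, define the two plants
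\[
\Sigma_{\pm p}=(f\pm B\bar u\,p,\;B).
\]
If $\Sigma$ belongs to $\cQ$ or $\cL$, then so do $\Sigma_{\pm p}$, with the same $P$ and, in the case of $\cL$, the same $F$.

\begin{lemma}[Hidden Nonlinearities]\label{lem:hidden}
\emph{(a)} If a certificate of size at most $\Gamma$ is valid for both $\Sigma_{\pm p}$, then $\|p\|_X\le\Gamma$.

\emph{(b)} If an experiment on $\Sigma$ is $(\eta,\Gamma)$-informative, then its set $Z$ of sampled states satisfies $\Lambda(Z)\le\Gamma/\eta$.
\end{lemma}

\begin{proof}
(a) Both symbolic models have the transition $\hat f(0,0)=0$. For $x\in X$ and $u=\iota(x,0,0)$, condition~\eqref{eq:asf} gives $\|f(x)+Bu\pm B\bar u\,p(x)\|\le\Gamma$ for both signs. Hence $|p(x)|\le\Gamma$.

(b) Let $\|p\|_Z\le\eta$. Under the inputs $u_i(t)\mp\bar u\,p(x_i(t))$, the plants $\Sigma_{\pm p}$ produce exactly the states $x_i(t)$. Both are therefore consistent with the error-free record, and (a) gives $\|p\|_X\le\Gamma$. The claim follows by scaling $p$.
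\end{proof}

\begin{remark}[Generality]
Only the error-free record was used. The bounds derived from (b) thus cover adaptive experiments, and they persist if the states are measured exactly and if $B$ and the plant class are known.

The restriction on size can be dropped if the symbolic model must also be computed from the record. Suppose that one deterministic non-blocking model, one interface, and one $\epsilon$-approximate alternating simulation relation involving every $x\in X$ serve both $\Sigma_{\pm p}$. The two successors of $x$ then lie within $\epsilon$ of the same symbolic state, so the lemma holds with $\epsilon$ in place of $\Gamma$.
\end{remark}

Our first bound is the stronger one for coarse data, and it does not rely on cancellation.

\begin{theorem}[Exponential Bound]\label{thm:exp}
Every $(\eta,\Gamma)$-informative experiment with $k$ trajectories on a plant of $\cQ$ satisfies
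\[
\log(2k+2)\ \ge\ \frac{n}{57K^2}\Big(\frac{\eta}{\Gamma}\Big)^{2/d}-m .
\]
\end{theorem}

\begin{proof}
We find a direction that is almost orthogonal to all sampled states. Adjoin a trajectory whose only sample is $(0,0)$, and let $Z$ be the set of sampled states of the $k+1$ trajectories.

Let $R$ be the $P$-orthogonal projection onto $\im B$. Choose a linear map $Y:\R^n\to\R^m$ with $\|Yx\|=|Rx|_P$, so that $\|Yx\|\le c$ on $X$. The left side of~\eqref{eq:Q} equals $|(I-R)(f(x)-f(x'))|_P$. Thus any two transitions from $x,x'\in X$, under arbitrary inputs, satisfy
\[
|x^+-x'^+|_P^2\le\theta^2|x-x'|_P^2+\|Yx^+-Yx'^+\|^2 .
\]
For two samples $(i,t)\ne(j,t')$, iterating this $r=\min\{t,t'\}$ times gives
\begin{equation}\label{eq:incr}
\|x_i(t)-x_j(t')\|^2\le\sum_{s=0}^{r-1}\theta^{2s}\|Yx_i(t-s)-Yx_j(t'-s)\|^2+4c^2\theta^{2r}.
\end{equation}

Take independent standard Gaussian $\omega\in\R^n$, $\omega_s\in\R^m$ and $h_{i,t}\in\R$, and set
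\[
U_{i,t}=\langle\omega,x_i(t)\rangle,\qquad
G_{i,t}=\sum_{s=0}^{t-1}\theta^s\langle\omega_s,Yx_i(t-s)\rangle+2c\,\theta^th_{i,t}.
\]
By~\eqref{eq:incr}, $\E(U_{i,t}-U_{j,t'})^2\le\E(G_{i,t}-G_{j,t'})^2$ for all pairs of samples. For centered Gaussian vectors this implies $\E\max U_{i,t}\le\E\max G_{i,t}$, by the Sudakov--Fernique inequality \cite[Theorem~7.2.11]{Ver18}. With $\lambda=\log(2k+2)$, we obtain
\[
\E\max_{x\in Z}\langle\omega,x\rangle
\le c\sum_{s\ge0}\theta^s\,\E\|\omega_s\|+2c\sum_{t\ge0}\theta^t\,\E\max_{i\le k+1}|h_{i,t}|
\le K\big(\sqrt m+\sqrt{8\lambda}\big)\le3K\sqrt{m+\lambda}.
\]
Since $0\in Z$ and $\omega$ is symmetric, $\E\max_{x\in Z}|\langle\omega,x\rangle|$ is at most twice this bound. The direction of $\omega$ is independent of its norm, and $\E\|\omega\|\ge\E\|\omega\|_1/\sqrt n=\sqrt{2n/\pi}$. Hence some unit vector $w$ satisfies
\[
\max_{x\in Z}\langle w,x\rangle^2\le18\pi K^2(m+\lambda)/n .
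\]
Lemma~\ref{lem:hidden}(b), applied to $p(x)=\langle w,x\rangle^d$, shows that the left side is at least $(\eta/\Gamma)^{2/d}$. As $18\pi<57$, the theorem follows.
\end{proof}

When the nonlinearity can be cancelled, the obstruction survives down to exponentially small errors. For integers $r\ge1$ with $mr<n$, put
\[
D_r=\binom{n-mr+d-1}{d}.
\]

\begin{lemma}[An Unexcited Polynomial]\label{lem:krylov}
Let $\Sigma\in\cL$, and fix $k$ initial states in $X$, where $kr<D_r$. There is $p\in\Pol$ with $\|p\|_X=1$ such that $|p|\le(c\theta^r)^d$ at all sampled states of every experiment with these initial states. The same $p$ works for all plants of the form~\eqref{eq:L} with the same $F$ and $B$.
\end{lemma}

\begin{proof}
Let $V=\im[B\ \ FB\ \cdots\ F^{r-1}B]$, and let $R$ be the orthogonal projection onto $V^\perp$. Along a trajectory, $x(t+1)-Fx(t)\in\im B$. Hence $x(t+s)-F^sx(t)\in V$ for $0\le s\le r$. Since $\|F^r\|\le c\theta^r$, the sampled states satisfy
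\[
Rx_i(t)=RF^tx_i(0)\quad(t<r),\qquad \|Rx_i(t)\|=\|RF^rx_i(t-r)\|\le c\theta^r\quad(t\ge r).
\]
The homogeneous polynomials of degree $d$ on $V^\perp$ form a space of dimension at least $D_r>kr$. So a nonzero one, $q$, vanishes at the $kr$ points $RF^tx_i(0)$ with $t<r$. Scale $q$ to have maximum modulus $1$ on the unit ball of $V^\perp$, and put $p(x)=q(Rx)$. Then $p$ vanishes at the samples with $t<r$, and homogeneity gives the bound at the others.
\end{proof}

\begin{theorem}[Bound under Cancellation]\label{thm:poly}
Let $r\ge1$, $mr<n$ and $\eta>\Gamma(c\theta^r)^d$. Every $(\eta,\Gamma)$-informative experiment on a plant of $\cL$ has at least $D_r/r$ trajectories.
\end{theorem}

\begin{proof}
Otherwise Lemma~\ref{lem:krylov} gives $\Lambda(Z)\ge(c\theta^r)^{-d}>\Gamma/\eta$ for the set $Z$ of sampled states. This contradicts Lemma~\ref{lem:hidden}(b).
\end{proof}

The polynomial in Lemma~\ref{lem:krylov} does not depend on the inputs, so it also limits what can be gained by averaging random errors. In the next theorem only, the plant evolves during the experiment as $x^+=f(x)+B(u+w)$, with independent $w\sim\mathcal N(0,\sigma^2I)$ and $\sigma>0$. States and commanded inputs are recorded exactly, and a trajectory ends when it leaves $X$.

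\begin{theorem}[Random Actuator Noise]\label{thm:gauss}
Let $\Sigma\in\cL$, and prescribe $k$ initial states in $X$, where $kr<D_r$. There is $p\in\Pol$ with $\|p\|_X=2\Gamma$ and the following property. Suppose that a procedure, possibly adaptive and randomized, uses at most $T$ transitions in total, and that on each of $\Sigma_{\pm p}$ it returns a valid certificate of size at most $\Gamma$ with probability at least $3/4$. Then
\[
T\ge\frac{\sigma^2}{16\,\Gamma^2}\,(c\theta^r)^{-2d}.
\]
\end{theorem}

\begin{proof}
Multiply the polynomial of Lemma~\ref{lem:krylov} by $2\Gamma$. Given the past and the commanded input, the successors under $\Sigma_{\pm p}$ are the images of $\mathcal N(\pm\bar u\,p(x),\sigma^2I)$ under one affine map. Their Kullback--Leibler divergence is at most $2p(x)^2/\sigma^2\le8\Gamma^2(c\theta^r)^{2d}/\sigma^2$. By the chain rule, the divergence between the two laws of the whole run is at most $T$ times this number.

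By Lemma~\ref{lem:hidden}(a), no output is correct for both plants. The two laws are therefore at total variation distance at least $1/2$. Pinsker's inequality shows that their divergence is at least $1/2$, and the bound follows.
\end{proof}

For $k=2$ one may take $r=n/m-O(n^{1/d})$, as in the proof of Theorem~\ref{thm:main}(iv) below. For fixed $\sigma$ this gives $T\ge\theta^{-(2-o(1))dn/m}$.

\section{Matching Constructions}\label{sec:upper}

Throughout this section we assume
\begin{equation}\label{eq:standing}
\Gamma\ge1,\qquad \delta\le(1-\theta)/2 .
\end{equation}

\subsection{Norming Sets}
We use two classical inequalities. For $p\in\Pol$ and $0<s\le s'$,
\begin{equation}\label{eq:classical}
\sup_{x\in sX}\|\nabla p(x)\|\le\frac{d^2}{s}\|p\|_{sX},\qquad
\|p\|_{s'X}\le\Big(\frac{2s'}{s}\Big)^d\|p\|_{sX}.
\end{equation}
The first is Kellogg's inequality~\cite{Kel28}. The second is Chebyshev's growth bound, applied on lines through the origin.

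By a \emph{net} of a coordinate subspace of dimension $h$ we mean a maximal $1/(2d^2)$-separated subset of its unit ball. By volume comparison it has at most $(1+4d^2)^h$ points. If $|p|\le1$ on the net, then Kellogg's inequality in the subspace gives $|p|\le2$ on that ball.

\begin{lemma}[Block Sets]\label{lem:blocks}
For each integer $1\le L\le n$ there is $Z_L\subset X$ with
\[
|Z_L|\le L^d(1+4d^2)^{d\lceil n/L\rceil},\qquad \Lambda(Z_L)\le CL^{d/2}.
\]
Each point of $Z_n$ has at most $d$ nonzero coordinates.
\end{lemma}

\begin{proof}
Split the coordinates into $L$ nonempty blocks of size at most $\lceil n/L\rceil$. Let $Z_L$ consist of a net for each union of at most $d$ blocks, and suppose that $\|p\|_{Z_L}\le1$. Write a given $x\in X$ as $\sum_ja_jv_j$, where $v_j$ is a unit vector supported on block $j$ and $\|a\|\le1$.

For these $v_j$, the polynomial $q(a)=p(\sum_ja_jv_j)$ is bounded by $2$ on the unit ball of every coordinate subspace of $\R^L$ of dimension at most $d$. Each monomial involves at most $d$ variables. By equivalence of norms on polynomials in $d$ variables, all coefficients of $q$ are bounded by a constant $C_1$ depending only on $d$. Thus $|p(x)|\le C_1\sum_{j=1}^d\|a\|_1^j\le C_1dL^{d/2}$.
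\end{proof}

We say that an experiment \emph{probes} $Z\subset X$ if its samples include $(z,0)$ for all $z\in Z$ and $(0,e_j)$ for all $j\le m$. The following lemma is a converse to Lemma~\ref{lem:hidden}(b). It assumes nothing about the consistent plants beyond their degree.

\begin{lemma}[Norming Sets Give Certificates]\label{lem:suff}
Let $\|B\|=1$, and let $f$ be $\theta$-Lipschitz on $X$. An experiment that probes $Z$ is $(\eta,\Gamma)$-informative if
\begin{equation}\label{eq:suff}
\big(\Lambda(Z)+\sqrt m\big)\,\eta\le\frac{1-\theta}{24d^2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $(f',B')$ be consistent with a record. To each transition $(x,u,x^+)$ of the experiment there corresponds a transition $(x',u',x'^+)$ of $(f',B')$, with $x'\in X$, whose three entries differ from the original ones by at most $2\eta$. Therefore
\[
\|(f'-f)(x')+(B'-B)u'\|\le\|x'^+-x^+\|+\|f(x)-f(x')\|+\|u-u'\|\le6\eta .
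\]
For a unit vector $w$, put $p=w^\top(f'-f)$, $v=(B'-B)^\top w$ and $\Delta=\|p\|_X+\|v\|$. By~\eqref{eq:classical}, every sample satisfies $|p(x)+v^\top u|\le6\eta+2d^2\eta\Delta$. The probing samples give
\[
\Delta\le\big(\Lambda(Z)+\sqrt m\big)\big(6\eta+2d^2\eta\Delta\big),
\]
so $\Delta\le(1-\theta)/(2d^2)$ by~\eqref{eq:suff}. As $w$ is arbitrary, \eqref{eq:classical} shows that $f'$ is $\gamma$-Lipschitz on $X$ with $\gamma=(1+\theta)/2$.

Take $S(x,\hat x)=\|x-\hat x\|^2$ and $\iota(x,\hat x,\hat u)=\hat u$. For the plant $(f',B')$, the left side of~\eqref{eq:asf} is at most
\[
(\gamma\|x-\hat x\|+\delta)^2\le\gamma S(x,\hat x)+\delta^2/(1-\gamma).
\]
With $\rho=0$ and $\psi=\delta^2/(1-\gamma)$, this certificate is valid for all consistent plants. Its size is at most $1$, since $\delta\le1-\gamma$.
\end{proof}

\subsection{A Cyclic Plant}
Index the coordinates by $\mathbb Z/n\mathbb Z$, let $Je_i=e_{i+1}$, and put $\nu=\lceil n/m\rceil$. Choose $m$ distinct \emph{actuated} coordinates whose cyclic gaps are at most $\nu$, and let the corresponding coordinate vectors be the columns of $B$. The plant
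\begin{equation}\label{eq:cyclic}
x^+=\theta Jx+Bu
\end{equation}
belongs to $\cL$ with $P=I$. It is linear, but the data must still rule out hidden nonlinear terms.

\begin{lemma}[Experiments on the Cyclic Plant]\label{lem:cyclic}
Let $n\ge d$.

\emph{(a)} For every integer $r\ge1$, some experiment on~\eqref{eq:cyclic} with at most $\binom nd/r+Cn^{d-1}$ trajectories probes a set $Z$ with $\Lambda(Z)\le CM\theta^{-dr}$.

\emph{(b)} A single trajectory of~\eqref{eq:cyclic} probes a set $Z$ with $\Lambda(Z)\le 2^dM\theta^{-d\nu}$.
\end{lemma}

\begin{proof}
(a) Rotation acts on the $d$-element subsets $H$ of $\mathbb Z/n\mathbb Z$. Each orbit contains a set that contains $0$, so there are at most $\binom{n-1}{d-1}$ orbits. Cut the orbits into arcs of at most $r$ consecutive sets. This takes at most $\binom nd/r+\binom{n-1}{d-1}$ arcs.

For an arc beginning at $H$, start the plant at $\mathbf 1_H/\sqrt d$, where $\mathbf 1_H$ is the indicator vector, and apply the zero input for $r$ steps. Every $d$-element set $H$ then occurs in a sampled state $\theta^t\mathbf 1_H/\sqrt d$ with $t<r$. Add one-step trajectories with zero input from a net of each coordinate subspace of dimension $d-1$, and add the $m$ samples $(0,e_j)$. These are $O(n^{d-1})$ further trajectories.

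Let $Z$ be the set of states sampled with zero input, and suppose that $\|p\|_Z\le1$. The nets bound by a constant the coefficient of every monomial in fewer than $d$ variables. The remaining monomials are the products $\prod_{i\in H}x_i$ with $|H|=d$. At $\theta^t\mathbf 1_H/\sqrt d$ exactly one of these products is nonzero, and it equals $\theta^{td}d^{-d/2}$. At most $\binom{2d}{d}$ other monomials are nonzero there, each of modulus at most $1$. Hence all coefficients of $p$ are at most $C\theta^{-dr}$ in modulus, and $\|p\|_X\le CM\theta^{-dr}$.

(b) At each step the input can write arbitrary values into the actuated coordinates. For a coordinate $i$, let $\ell(i)\in\{0,\dots,\nu-1\}$ be least such that $i-\ell(i)$ is actuated. Given $\xi\in\theta^\nu X$, start at the origin. For each $i$, write $\theta^{-\ell(i)}\xi_i$ into coordinate $i-\ell(i)$ at time $\nu-\ell(i)$, and write zeros otherwise. The state at time $\nu$ is $\xi$, and all earlier states have norm at most $\theta^{-\nu}\|\xi\|\le1$. Conversely, writing zeros for $\nu$ steps brings any state to the origin without increasing its norm.

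Concatenating such segments, one trajectory probes any finite subset of $\theta^\nu X$. Choose $M$ points of $\theta^\nu X$ that maximize the modulus of the interpolation determinant of $\Pol$, and call this set $Z$. By Cramer's rule its Lagrange polynomials are bounded by $1$ on $\theta^\nu X$, so $\|p\|_{\theta^\nu X}\le M\|p\|_Z$. The second inequality of~\eqref{eq:classical} finishes the proof.
\end{proof}

\subsection{A Plant beyond Cancellation}
In the cyclic plant a signal needs about $n/m$ steps to reach the last coordinate, and it is attenuated at each step. A nonlinearity outside $\im B$ allows the input to route signals, which reduces the number of steps to $O(\log n)$.

We use the following theorem of Friedman, Joux, Roichman, Stern and Tillich~\cite{FJRST98}. For each $d$ there is $C$ such that most pairs of permutations of $\{1,\dots,N\}$, as $N\to\infty$, have this property: any $d$-tuple of distinct elements is mapped to any other by a product of fewer than $C\log N$ factors taken from the pair.

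\begin{lemma}[Routing Plant]\label{lem:routing}
For all large $n$ there is a plant of degree two, with $\|B\|=1$ and $f$ $\theta$-Lipschitz on $X$, on which a single trajectory probes a set $Z$ with $\Lambda(Z)\le n^C$.
\end{lemma}

\begin{proof}
Let $N=n-m$. The cycle through $1$ of a random permutation has length at least $d$ with probability $1-(d-1)/N$. We may therefore choose a pair $\pi_0,\pi_1$ with the above property for which the indices $j_a=\pi_0^a(1)$, $0\le a<d$, are distinct. Let $\ell=O(\log n)$ bound the lengths of the products, and let $J_0,J_1$ be the permutation matrices. With $x=(y,z)\in\R^m\times\R^N$ and $\kappa=\theta/11$, consider
\begin{equation}\label{eq:routing}
y^+=u,\qquad z^+=\kappa\big((1-2y_1)J_0z+2y_1J_1z+y_1(1-2y_1)e_1\big).
\end{equation}
On $X$, the derivatives of $z^+$ with respect to $z$ and $y_1$ have norms at most $5\kappa$ and $9\kappa$. Since $5^2+9^2<11^2$, the map $f$ is $\theta$-Lipschitz. The values $y(t)$, $t\ge1$, can be chosen freely.

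\emph{Reaching a sparse point.} Let $\tau>0$ be small, and put $s=\tau\kappa^{\ell+d}$. Fix $\xi=(\xi^y,\xi^z)$ in the set $Z_n$ of Lemma~\ref{lem:blocks}. Choose distinct indices $i_0,\dots,i_{d-1}$ that include the support of $\xi^z$, and a product of length $\ell'\le\ell$ that maps each $j_a$ to $i_a$. Starting from the origin, set
\[
y_1(d-a)=s\,\kappa^{-\ell'-a-1}\xi^z_{i_a},\qquad 0\le a<d,
\]
and keep the other components of $y$ at zero. These values have modulus at most $\tau'=s\kappa^{-\ell'-d}\le\tau$. We have $z(1)=0$ and
\[
z^+=\kappa(J_0z+y_1e_1)+2\kappa y_1\big((J_1-J_0)z-y_1e_1\big).
\]
It follows that $z(t)=O(\tau')$ for $t\le d+1$, and that
\[
z(d+1)=s\kappa^{-\ell'}\sum_{a<d}\xi^z_{i_a}e_{j_a}+O(\tau'^2).
\]
For $y_1=0$ and $y_1=1/2$, equation~\eqref{eq:routing} reads exactly $z^+=\kappa J_0z$ and $z^+=\kappa J_1z$. Use these two values at times $d+1,\dots,d+\ell'$ to apply the chosen product, and set $y(d+\ell'+1)=s\xi^y$. The final state is $s\xi+O(\kappa^{\ell'}\tau'^2)=s\xi+O(s\tau)$. If $\tau$ is below a suitable constant, the whole segment lies in $\frac34X$.

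\emph{Joining the segments.} Start at the origin. For $j=m,\dots,2$, apply $e_j$ and then $0$, which returns the state to the origin. Then apply $e_1$. This provides the samples $(0,e_j)$. Next, for each $\xi\in Z_n$ in turn, apply the zero input until the state has norm at most $s\tau$, then the inputs of the segment for $\xi$, and then the zero input once more.

Because $f$ is $\theta$-Lipschitz, the deviation from each segment stays at most $s\tau\le1/4$, and the trajectory remains in $X$. It thus probes a set $Z$ that contains a point within $C_1s\tau$ of each point of $sZ_n$. For small $\tau$ these points lie in $2sX\subseteq X$.

\emph{The norming constant.} By~\eqref{eq:classical},
\[
\|p\|_{2sX}\le4^d\Lambda(Z_n)\|p\|_{sZ_n}\le4^d\Lambda(Z_n)\Big(\|p\|_Z+\tfrac12C_1d^2\tau\|p\|_{2sX}\Big).
\]
Take $\tau$ to be a sufficiently small constant multiple of $1/\Lambda(Z_n)$. The last term is then absorbed, and
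\[
\|p\|_X\le s^{-d}\|p\|_{2sX}\le2\cdot4^ds^{-d}\Lambda(Z_n)\|p\|_Z .
\]
Both $\Lambda(Z_n)$ and $1/s$ are bounded by powers of $n$, which proves the lemma.
\end{proof}

\subsection{The Number of Trajectories}
We can now combine the bounds into the main result.

\begin{theorem}[Trajectories versus Digits]\label{thm:main}
Fix $d\ge2$, $m\ge1$, $\theta\in(0,1)$, $c\ge1$ and $\Gamma\ge1$. In each dimension fix a grid with $\delta\le(1-\theta)/2$. Let $\eta=\theta^b$, where $b$ may depend on $n$. There are constants $\eta_0,C>0$ such that the following hold as $n\to\infty$.
\begin{itemize}
\item[(i)] If $(\log n/n)^{d/2}\le\eta\le\eta_0$, then both $\log k_{\cL}$ and $\log k_{\cQ}$ are $\Theta(n\eta^{2/d})$.
\item[(ii)] If $b/\log n\to\infty$ and $b/n\to0$, then $k_{\cL}=(1+o(1))\dfrac{n^d}{(d-1)!\,b}$.
\item[(iii)] If $b/n\to\beta\in(0,d/m)$, then $k_{\cL}=\Theta(n^{d-1})$, with constants that also depend on $\beta$.
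\item[(iv)] If $b\ge dn/m+C\log n$, then $k_{\cL}=1$. If $k_{\cL}\le2$, then $b\ge dn/m-Cn^{1/d}$.
\item[(v)] If $\eta\le n^{-C}$, then $k_{\cQ}=1$. If $k_{\cQ}\le2$, then $\eta\le Cn^{-d/2}$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We have $k_{\cQ}\le k_{\cL}$ and $n\eta^{2/d}\ge\log n$, so the lower bounds follow from Theorem~\ref{thm:exp}. For the upper bound, probe $Z_L$ on the plant~\eqref{eq:cyclic} with $|Z_L|+m$ one-step trajectories, where $L=\lfloor a\eta^{-2/d}\rfloor$. If first $a>0$ and then $\eta_0$ are small enough, then $1\le L\le n$ and~\eqref{eq:suff} holds. Lemmas~\ref{lem:blocks} and~\ref{lem:suff} give $\log k_{\cL}=O(\log n+n/L)=O(n\eta^{2/d})$.

(ii) and (iii) The least integer $r$ with $\Gamma(c\theta^r)^d<\eta$ is $b/d+O(1)$. With $\beta=0$ in case (ii), Theorem~\ref{thm:poly} gives
\[
k_{\cL}\ge(1-o(1))\Big(1-\frac{m\beta}{d}\Big)^d\frac{n^d}{(d-1)!\,b}.
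\]
For the upper bound, use Lemma~\ref{lem:cyclic}(a) with $r=\lfloor(b-C_1\log n)/d\rfloor$. Since $M=O(n^d)$, condition~\eqref{eq:suff} holds if $C_1$ is large. Hence
\[
k_{\cL}\le(1+o(1))\frac{n^d}{(d-1)!\,b}+O(n^{d-1}).
\]
The last term is negligible in case (ii), and both terms have order $n^{d-1}$ in case (iii).

(iv) The first claim follows from Lemmas~\ref{lem:cyclic}(b) and~\ref{lem:suff}. For the second, let $q=\lceil(2\,d!\,n)^{1/d}\rceil$ and $r=\lfloor(n-q)/m\rfloor$. Then $D_r\ge q^d/d!\ge2n>2r$. If $k_{\cL}\le2$, Theorem~\ref{thm:poly} forces $\eta\le\Gamma(c\theta^r)^d$. Thus $b\ge dr-O(1)=dn/m-O(n^{1/d})$.

(v) The plant~\eqref{eq:routing} belongs to $\cQ$ with $P=I$, so the first claim follows from Lemmas~\ref{lem:routing} and~\ref{lem:suff}. The second is Theorem~\ref{thm:exp} with $k\le2$.
\end{proof}

\section{Numerical Illustration}

Theorem~\ref{thm:poly} is not asymptotic, and it already excludes two trajectories in small dimensions. The table evaluates it for $m=1$, $\theta=1/2$, $c=1$ and $\Gamma=2$. Each bound applies to all plants of $\cL$ with these parameters.
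\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{cccccc}
\hline
$n$ & $d$ & $\eta$ & $r$ & $D_r$ & Trajectories needed\\
\hline
$4$ & $6$ & $10^{-3}$ & $2$ & $7$ & $\ge4$\\
$8$ & $5$ & $2^{-16}$ & $4$ & $56$ & $\ge14$\\
$30$ & $5$ & $2^{-53}$ & $11$ & $33649$ & $\ge3059$\\
\hline
\end{tabular}
\end{center}
The bounds weaken as $\theta$ approaches $1$, and they say nothing about the slowly contracting planar case study of~\cite{SZL24}.

\section{Conclusion}

For polynomial plants with a fixed degree bound, a fixed number of inputs and fixed contraction parameters, the two-trajectory guarantee of~\cite{SZL24} depends on exact or exponentially accurate data. In the class of plants to which it applies, no method obtains a certificate of bounded size from two trajectories in the unit ball with fewer than $(1-o(1))dn/m$ digits in base $1/\theta$, and this constant is optimal. At constant accuracy the number of trajectories is exponential in $n$. Some plants outside that class need only $O(\log n)$ digits, which is a quantitative reason to develop certificates that do not cancel the nonlinearity.

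Our lower bounds use the full dictionary of degree $d$ and need not hold for a smaller known dictionary. The matching experiments are designed for the plants on which they run, although their certificates are valid for every plant consistent with the record. We have not determined the leading constant in Theorem~\ref{thm:main}(iii) or the exact exponent in Theorem~\ref{thm:main}(v).

\end{document}
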